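\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbf X}
\newcommand{\R}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\En}{\mathcal E}
\newcommand{\C}{\mathcal C}
\newcommand{\tr}{^{\top}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Two, four, eight or a continuum: unbiased function classes for principal support vector machines under regular predictor densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
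The principal support vector machine (PSVM) is known to be unbiased when it is computed over the linear functions of an elliptical predictor, or over a class of functions that is dense in $L_2$. We determine what other choices there are. For a predictor of dimension at least two whose density satisfies support, moment and smoothness conditions, we find every linear class of functions over which the population PSVM is unbiased for all linear dimension reduction models. Up to closure and constants, and counting the trivial class, there are exactly two such classes if the predictor is asymmetric, four if it is symmetric but not elliptical, and eight if it is elliptical but not normal, Student or Pearson type II. For these three families there is a continuum, which we describe. Hence, under our conditions, no finite basis expansion removes the need for ellipticity, and outside the three families every finite nonlinear expansion is biased in some single-index model. The proof rests on a rigidity theorem for operators that preserve the energies of several vibrating strings at once.
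\end{abstract}

\section{Introduction}

Many methods of sufficient dimension reduction avoid modeling the response by placing a condition on the predictor. Kernel methods have shown that this condition can be traded for a richer class of functions. It is natural to ask how rich the class has to be.

Let $\X$ be a random vector in $\R^p$, $p\ge2$, and let $Y$ be a response. Linear sufficient dimension reduction [Li (1991), Cook (1998)] concerns the model
\begin{equation}\label{model}
Y\indep\X\mid \mathbf B\tr\X
\end{equation}
with an unknown $p\times d$ matrix $\mathbf B$. The principal support vector machine (PSVM) of Li, Artemiou and Li (2011) separates two slices of the response by a function $\psi$ chosen from a linear class $\Hc$, with $\var\psi(\X)$ as the penalty. The optimal $\psi$ is called unbiased if it depends on $\X$ only through the sufficient predictor. That paper proves unbiasedness in two situations. Its Theorem 1 takes $\Hc$ to be the linear functions and assumes that $E(\X\mid\mathbf B\tr\X)$ is linear. Since $\mathbf B$ is unknown, one asks for this at every $\mathbf B$, which for a predictor with a density means that $\X$ is elliptical. Its Theorem 2 drops the linearity condition and assumes that $\Hc$ is dense in $L_2(P_\X)$.

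These two alternatives recur in later work. Lee, Li and Chiaromonte (2013) build their general nonlinear theory on dense classes. Shin, Shin and Artemiou (2024) review the linear and kernel machines obtained from other convex losses, and Cho and Ghosh (2020) relate ellipticity to radial kernels. Li and Dong (2009) and Ma and Zhu (2012) avoid the linearity condition in a different way, by estimating conditional moments along each candidate direction. In the converse direction, Hardin (1982) and Eaton (1986) characterize elliptical laws by linearity of regression, which settles the case of the linear class. We know of no published converse for other classes. For instance, it could have been the case that a given nonelliptical distribution has its own finite list of features over which PSVM is unbiased.

In this paper we list all the unbiased classes, under conditions (C1)--(C3) of Section 4 on the density of $\X$. Nothing is assumed about $\Hc$ except that it is a linear subspace of $L_2(P_\X)$, and unbiasedness is required only for the linear models (\ref{model}). Under these conditions we reach three conclusions. First, if $\X$ is asymmetric, every unbiased class that contains a nonconstant function is dense modulo constants. So the density assumption cannot be weakened, even for monotone single-index models with normal errors. Second, central symmetry allows the centered part of $L_2(P_\X)$ to be split into two pieces, and ellipticity into three. Finally, further splitting is possible for exactly three families: the normal, Student and Pearson type II distributions. That the normal and Pearson type II laws admit such a splitting is classical in tomography [Logan and Shepp (1975), Davison and Gr\"unbaum (1981)]. Our contribution is that the list is complete.

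Section 2 explains the problem and the method through an example. Section 3 turns unbiasedness into a commutation relation. Section 4 states the classification and its consequences, and Section 5 presents the steps that lead to it. Section 6 discusses its scope. The proofs are in the Appendix.

\section{Unbiased classes: The basic idea}

Consider the model
\begin{equation}\label{single}
Y=g(\eta\tr\X)+\sigma\varepsilon,
\end{equation}
where $\eta\in\R^p$ is nonzero, $g$ is bounded, smooth and strictly increasing, and $\varepsilon\sim N(0,1)$ is independent of $\X$. Slice $Y$ at its median. When $\sigma$ is large, nearly all of the population lies inside the margin, where the hinge loss is linear. The PSVM solution is then nearly proportional to the least squares projection of the centered signal on $\Hc$. For PSVM to be unbiased, this projection must again be a function of $\eta\tr\X$.

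Suppose $\X$ is spherical and $\eta\tr\X=X_1$. The projection on the linear functions is a multiple of $X_1$, as desired. Now add the quadratic functions to $\Hc$. For some $g$ the projection will involve $X_2^2+\cdots+X_p^2$, unless $\var(X_2\mid X_1)$ happens to be a polynomial of degree at most two. Thus enlarging the class can create a bias.

For an arbitrary class no such direct calculation is available. We proceed by expressing each index $\eta\tr\X$ on the uniform scale. It turns out that the projection on an unbiased class then acts in the same way in every direction $\eta$. A small rotation of $\eta$ defines a vibrating string on $(0,1)$, whose mass density is determined by a conditional variance, and the projection must commute with the operators of all these strings. Two strings with nonproportional densities have very few symmetries in common, and the densities are all proportional only when $\X$ is elliptical. In the elliptical case we repeat the argument one derivative higher, where the conditional kurtosis decides the matter.

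\section{Unbiasedness as a commutation relation}

Write $L_2=L_2(P_\X)$, with norm $\|\cdot\|$, and let $L_2^0$ be its subspace of functions with mean zero. Let $\Hc$ be a linear subspace of $L_2$. Let $\M$ be the closed span of $\Hc$ and the constants, let $\M^0=\M\cap L_2^0$, and let $\Pi$ be the orthogonal projection on $\M$. We write $E_\eta$ for conditional expectation given $\eta\tr\X$.

Fix a cost $\lambda>0$. For disjoint sets $A_1,A_2$, put $\tilde Y=I(Y\in A_2)-I(Y\in A_1)$. The population PSVM objective is
\[
\Lambda(\psi,t)=\var\psi(\X)+\lambda E\bigl[1-\tilde Y\{\psi(\X)-E\psi(\X)-t\}\bigr]^+ .
\]
The function $\psi\mapsto\inf_t\Lambda(\psi,t)$ is continuous and strongly convex on $\M^0$, so it has a unique minimizer $\psi^*$ there. Every minimizing sequence from $\Hc$ converges to $\psi^*$ after centering. In particular, if the minimum over $\Hc$ is attained, then $\psi^*$ is the centered minimizer.

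\begin{definition}
The class $\Hc$ is \emph{unbiased} if $\psi^*(\X)$ is almost surely a function of $\mathbf B\tr\X$, for all $Y$ and $\mathbf B$ satisfying (\ref{model}) and all $A_1,A_2$.
\end{definition}

\begin{proposition}\label{commute}
For each $\lambda>0$, the following are equivalent:
\begin{enumerate}
\item $\Hc$ is unbiased;
\item $\psi^*(\X)$ is a function of $\eta\tr\X$ in every model (\ref{single}) sliced at the median;
\item $\Pi E_\eta=E_\eta\Pi$ for every $\eta\ne0$.
\end{enumerate}
If they fail, there are $\eta$ and $g$ for which $\|\psi^*-E_\eta\psi^*\|/\|\psi^*\|$ has a positive limit as $\sigma\to\infty$ in (\ref{single}).
\end{proposition}

Pooling several slices by principal components does not repair this bias. At any fixed quantile other than the median, $E(\tilde Y\mid\X)$ has constant sign for large $\sigma$ in (\ref{single}). A constant then minimizes the conditional hinge loss at every point, so $\psi^*=0$. Hence, among finitely many such dividing points, only the median contributes.

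\section{Classification of the unbiased classes}

\subsection{Conditions on the predictor}

We take $E\X=0$ throughout. Let $f_\eta$, $F_\eta$ and $q_\eta$ be the density, distribution function and quantile function of $\eta\tr\X$. For linearly independent $\eta,\delta$, define
\[
b_{\eta,\delta}(t)=f_\eta(t)\var(\delta\tr\X\mid\eta\tr\X=t).
\]
Let $\X^*=(\X\tr,-1)\tr$. We use the following conditions, which are invariant under nonsingular linear maps.
\begin{itemize}
\item[(C1)] $\X$ has a density that is positive and continuous on a convex open set $\Omega$ and zero elsewhere, and $E|\X|^4<\infty$.
\item[(C2)] The matrix $\mathbf H(\eta,t)=f_\eta(t)E(\X^*{\X^*}\tr\mid\eta\tr\X=t)$, obtained by integrating over the hyperplane, is finite and jointly continuous for $\eta\neq0$ and $t\in I_\eta:=\eta\tr\Omega$.
\item[(C3)] For at least one linearly independent pair $\eta_0,\delta_0$, the function $\mathbf H(\eta_0,\cdot)$ is $C^2$ on $I_{\eta_0}$, and $\int_{I_{\eta_0}}dt/b_{\eta_0,\delta_0}(t)=\infty$.
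\end{itemize}
Matrices of the form $\mathbf H$ make up the Hessian in Theorem 5 of Li, Artemiou and Li (2011). The integral in (C3) diverges automatically when $I_{\eta_0}$ is unbounded, by the Cauchy--Schwarz inequality, because $b_{\eta_0,\delta_0}$ is integrable.

All three conditions hold for every positive $C^2$ density on $\R^p$ whose derivatives of orders $0$, $1$ and $2$ are $O(|\mathbf x|^{-p-4-\epsilon})$ for some $\epsilon>0$. This covers finite normal mixtures, skew-normal laws and Student laws with more than four degrees of freedom. The conditions also hold for the uniform law on a ball, and for the uniform law on a cube with $p\ge4$, where one takes $\eta_0=(1,\ldots,1)\tr$.

\subsection{Main results}

We call $\X$ \emph{symmetric} if $\X$ and $-\X$ have the same law. We say that $\X$ is of \emph{Pearson type} if some nonsingular linear image of it has density proportional to
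\[
e^{-|\mathbf x|^2},\qquad(1+|\mathbf x|^2)^{-\kappa}\qquad\text{or}\qquad(1-|\mathbf x|^2)^{\kappa}I(|\mathbf x|<1).
\]
These are the normal, Student and Pearson type II laws. Let $L_{\rm lin}$ be the space of linear functions. For symmetric $\X$, let $L_{\rm odd}$ and $L_{\rm even}$ be the odd and the even functions in $L_2^0$.

\begin{theorem}\label{main}
Suppose $p\ge2$, (C1)--(C3) hold, and $\X$ is not of Pearson type. Then $\Hc$ is unbiased if and only if $\M^0$ is the sum of some, possibly none, of the following spaces:
\begin{enumerate}
\item $L_2^0$, if $\X$ is not symmetric;
\item $L_{\rm odd}$ and $L_{\rm even}$, if $\X$ is symmetric but not elliptical;
\item $L_{\rm lin}$, $L_{\rm odd}\ominus L_{\rm lin}$ and $L_{\rm even}$, if $\X$ is elliptical.
\end{enumerate}
\end{theorem}

By Proposition \ref{commute}, this is also a statement about conditional expectations alone. The operators $E_\eta$ have no common closed invariant subspaces in $L_2^0$ other than the two, four or eight just listed.

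For elliptical $\X$ we always standardize so that $\var(\X)=\mathbf I_p$. Let $f_0$ be the density of $X_1$, and set
\[
f_1(t)=\int_t^\infty uf_0(u)\,du,\qquad f_2(t)=\int_t^\infty uf_1(u)\,du,\qquad\tau=f_1/f_0 .
\]
For a law of Pearson type, $\tau(t)=\alpha+\beta t^2$, with $\beta=0$, $\beta>0$ and $\beta<0$ in the three families, respectively. Let $L$ be the self-adjoint operator on $L_2(f_0)$ associated with the form $\int f_1(v')^2$ on its maximal domain, so that $Lv=-\tau v''+tv'$.

\begin{theorem}\label{pearson}
Suppose $p\ge2$, (C1)--(C3) hold, and $\X$ is of Pearson type. Then $\Hc$ is unbiased if and only if
\[
\M=\overline{\operatorname{span}}\{v(\eta\tr\X):v\in K,\ |\eta|=1\},
\]
where $K\subseteq L_2(f_0)$ is a closed subspace that contains the constants and reduces both $L$ and the reflection $v(t)\mapsto v(-t)$. Different $K$ give different $\M$, and there is a continuum of them.

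In the normal and Pearson type II cases, these are the spaces with $\M^0=\bigoplus_{k\in D}(\mathcal P_k\ominus\mathcal P_{k-1})$, where $D\subseteq\{1,2,\ldots\}$ and $\mathcal P_k$ denotes the polynomials of degree at most $k$.
\end{theorem}

The following consequence applies to any fixed finite basis, even one designed with full knowledge of the law of $\X$.

\begin{corollary}\label{finite}
Suppose $p\ge2$ and (C1)--(C3) hold. Let $\Hc$ be finite-dimensional and unbiased. If $\Hc$ contains a nonconstant function, then $\X$ is elliptical. If $\Hc$ contains a function that is not affine, then $\X$ is of Pearson type. Moreover, if $k\ge2$ and $E|\X|^{2k}<\infty$, then $\mathcal P_k$ is unbiased if and only if $\X$ is of Pearson type.
\end{corollary}

\section{Reduction to one dimension}

In this section $\Hc$ is unbiased. Then $R=2\Pi-I$ is an orthogonal involution of $L_2$ that fixes the constants and commutes with every $E_\eta$.

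\subsection{A common operator for all directions}

Let $U_\eta=F_\eta(\eta\tr\X)$, which is uniform on $(0,1)$.

\begin{proposition}\label{common}
Under (C1), there is an orthogonal involution $T$ of $L_2(0,1)$, with $T1=1$, such that $R[w(U_\eta)]=(Tw)(U_\eta)$ for all $w\in L_2(0,1)$ and all $\eta\ne0$.
\end{proposition}

The point is that $T$ does not depend on $\eta$. The proof carries a function from one direction to another by a long product of nearby projections, in the spirit of the adiabatic transport of Kato (1950).

Let $H_0^1$ be the space of absolutely continuous $W$ on $[0,1]$ with $W(0)=W(1)=0$ and finite squared norm $\int(W')^2$. The map $w\mapsto W(s)=\int_s^1w$ is an isometry from the centered functions in $L_2(0,1)$ onto $H^1_0$, and through it we let $T$ act on $H_0^1$. A \emph{weight} is a positive continuous function on $(0,1)$. We say that $T$ \emph{preserves} a weight $m$ if
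\[
\int(TW)^2m=\int W^2m\quad\text{for all }W\in H_0^1,
\]
where the value $\infty$ is allowed. Define
\[
m_{\eta,\delta}(s)=\frac1{f_\eta(t)\,b_{\eta,\delta}(t)},\qquad t=q_\eta(s).
\]

\begin{proposition}\label{weights}
Under (C1) and (C2), $T$ preserves every $m_{\eta,\delta}$. Furthermore, there is $\epsilon_0\in\{-1,1\}$ such that $R(\eta\tr\X)=\epsilon_0\,\eta\tr\X$ for all $\eta$.
\end{proposition}

\subsection{Rigidity for a family of strings}

Write $(\Gamma W)(s)=W(1-s)$. We call a family of weights \emph{periodic} if there is $h>0$ such that the map $\mu$ defined by $\logit\mu(s)=\logit s+h$ satisfies
\begin{equation}\label{periodic}
m(\mu(s))\,\mu'(s)^2=m(s)
\end{equation}
for every $m$ in the family.

\begin{theorem}\label{strings}
Let $\W$ be a family of weights that is closed under $\Gamma$ and is not periodic. Suppose $\W$ contains a $C^2$ weight $m_0$ with $\Gamma m_0=m_0$ and $\int m_0=\infty$, as well as a weight that is not proportional to $m_0$. If an orthogonal operator $T$ on $H_0^1$ preserves every weight in $\W$, then $T\in\{I,-I,\Gamma,-\Gamma\}$.
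\end{theorem}

One step of the proof uses the wave equation to pass from a set to its metric neighborhoods. We borrow this device from the boundary control method in inverse problems [see Belishev (2007)].

\subsection{The two applications}

To apply Theorem \ref{strings} to a nonelliptical predictor, we need the following.

\begin{proposition}\label{pde}
Under (C1) and (C2), the family $\{m_{\eta,\delta}\}$ is not periodic. If all its members are proportional, then $\X$ is elliptical.
\end{proposition}

Both assertions come from an elliptic differential equation satisfied by $\int_s^1q_\eta$. Up to a factor, this is the support function of a zonoid trimmed region [Koshevoy and Mosler (1997)].

For elliptical $\X$ we may regard $T$ as an operator on $L_2(f_0)$, with $R[v(\eta\tr\X)]=(Tv)(\eta\tr\X)$ for all unit vectors $\eta$. The function $f_1$ is a probability density. Its quantile function identifies $L_2(f_1)$ with $L_2(0,1)$, and the weights in the next proposition are understood on this scale.

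\begin{proposition}\label{second}
Suppose (C1)--(C3) hold and $\X$ is elliptical. There is an orthogonal involution $T_1$ of $L_2(f_1)$ such that $T_1(v')=(Tv)'$ whenever $v'$ is bounded and continuous. It satisfies $T_11=\epsilon_0$ and preserves the weights
\[
m_0=1/(f_1f_2)\qquad\text{and}\qquad m_1=f_0/f_1^3 .
\]
Unless $\X$ is of Pearson type, $\{m_0,m_1\}$ satisfies the hypotheses of Theorem \ref{strings}.
\end{proposition}

The ratio $3m_1/m_0$ is the conditional kurtosis of $X_2$ given $X_1$.

\section{Further discussions}

The classification is not tied to the hinge loss. The population directions of unregularized kernel sliced inverse regression [Wu (2008)] over $\Hc$ are spanned by the centered projections $\Pi P(Y\in A\mid\X)$. The proof of Proposition \ref{commute} shows that these are always unbiased exactly when $\Pi$ commutes with every $E_\eta$. So Theorems \ref{main} and \ref{pearson} apply to that method as well.

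Some continuity assumption on $\X$ is necessary. Let $\X$ be uniform on the vertices of a regular pentagon. A nonzero linear function either separates the vertices, or its level sets are the orbits of a reflection of the pentagon. In both cases $E_\eta$ maps affine functions to affine functions. Thus the affine class is unbiased, although it is not dense and $\X$ is not symmetric. We do not know whether (C2) and (C3) can be dropped.

Our results concern exact unbiasedness at the population level, for all directions at once. They give no lower bound on the size of the bias that is uniform over predictor distributions. In high dimensions the linearity condition can hold approximately for most directions [Hall and Li (1993)].

\appendix
\section{Proofs}

We use repeatedly that the functions of $\eta\tr\X$, with $\eta$ in the column space of $\mathbf B$, span a dense subspace of the square-integrable functions of $\mathbf B\tr\X$. This follows from the uniqueness of Fourier transforms.

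\subsection{Proof of Proposition \ref{commute}}

Clearly 1 implies 2. Assume 3. Then $\Pi$ maps the functions of $\mathbf B\tr\X$ into themselves. Being self-adjoint, it commutes with $E(\cdot\mid\mathbf B\tr\X)$. Hence $\bar\psi=E(\psi^*\mid\mathbf B\tr\X)$ lies in $\M^0$. Under (\ref{model}), $\bar\psi=E(\psi^*\mid\mathbf B\tr\X,Y)$, so Jensen's inequality gives $\Lambda(\bar\psi,t)\le\Lambda(\psi^*,t)$ for all $t$. By uniqueness $\psi^*=\bar\psi$, which is 1. This use of Jensen's inequality follows Li and Duan (1989) and Li, Artemiou and Li (2011).

Now consider (\ref{single}). The median $c_\sigma$ of $Y$ lies between $\inf g$ and $\sup g$. The function
\[
e_\sigma=E(\tilde Y\mid\X)=2\Phi\{(g(\eta\tr\X)-c_\sigma)/\sigma\}-1
\]
has mean zero. A Taylor expansion therefore shows that $\sigma e_\sigma\to(2/\pi)^{1/2}\bar g$ uniformly, where $\bar g=g(\eta\tr\X)-Eg(\eta\tr\X)$. Put $k_\sigma=\lambda\Pi e_\sigma/2$. Since $(1-z)^+=1-z+(z-1)^+$, for $\psi\in\M^0$ we have
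\[
\Lambda(\psi,t)=\lambda-\|k_\sigma\|^2+\|\psi-k_\sigma\|^2+\lambda E\{\tilde Y(\psi-t)-1\}^+ .
\]
Comparison with $(k_\sigma,0)$ gives
\[
\|\psi^*-k_\sigma\|^2\le\lambda E\{k_\sigma^2I(|k_\sigma|>1)\}=o(\sigma^{-2}),
\]
because $\sigma k_\sigma$ converges in $L_2$. Thus $\sigma\psi^*\to\lambda(2\pi)^{-1/2}\Pi\bar g$.

The functions $\bar g$ and the constants span a dense subspace of the range of $E_\eta$. If 3 fails at $\eta$, then $\Pi$ does not map this range into itself, so $\Pi\bar g\ne E_\eta\Pi\bar g$ for some $g$. This proves the last assertion, and shows that 2 implies 3. \qed

\subsection{Proof of Proposition \ref{common}}

Since $R$ commutes with $E_\eta$, there is an orthogonal involution $T_\eta$ with $R[w(U_\eta)]=(T_\eta w)(U_\eta)$. As $p\ge2$, it suffices to show that $T_\eta=T_\delta$ for linearly independent $\eta,\delta$.

Let $Z=(\eta\tr\X,\delta\tr\X)$ have density $\varrho$. Put $e_\theta=(\cos\theta,\sin\theta)$ and $n_\theta=(-\sin\theta,\cos\theta)$. Write $f_\theta,U_\theta,E_\theta$ for the objects attached to the index $e_\theta\cdot Z$. In polar coordinates centered at $Z$,
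\[
U_\theta=\int_{\theta+\pi/2}^{\theta+3\pi/2}\int_0^\infty\varrho(Z+re_\omega)\,r\,dr\,d\omega .
\]
So $\theta\mapsto U_\theta$ is absolutely continuous, with derivative
\[
D_\theta=-\int_\R r\varrho(Z+rn_\theta)\,dr=f_\theta(e_\theta\cdot Z)\{n_\theta\cdot Z-E_\theta(n_\theta\cdot Z)\},
\]
and $\int_0^\pi|D_\theta|\,d\theta\le1$. For almost every $\theta$, therefore, $D_\theta$ is integrable and $E_\theta D_\theta=0$.

Divide $[0,\pi/2]$ into consecutive intervals $I_1,\ldots,I_n$ of length $l$, and let $I_0=\emptyset$ and $\theta_0=0$. Set
\[
\Delta_k(\omega)=\int_{I_{k-1}\cup I_k}\|D_\theta-D_\omega\|_1\,d\theta .
\]
Choose $\theta_k\in I_k$ such that $E_{\theta_k}D_{\theta_k}=0$ and $\Delta_k(\theta_k)$ is at most the average of $\Delta_k$ over $I_k$. Then
\[
\|E_{\theta_k}U_{\theta_{k-1}}-U_{\theta_k}\|_1=\Bigl\|E_{\theta_k}\int_{\theta_{k-1}}^{\theta_k}(D_\theta-D_{\theta_k})\,d\theta\Bigr\|_1\le\Delta_k(\theta_k).
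\]
Let $K_n=E_{\theta_n}\cdots E_{\theta_1}$. Conditional expectations are $L_1$ contractions, so
\[
\|K_nU_0-U_{\theta_n}\|_1\le\frac1l\iint_{|\theta-\omega|\le2l}\|D_\theta-D_\omega\|_1\,d\theta\,d\omega,
\]
where $\theta,\omega\in[0,\pi/2]$. The right side tends to zero by continuity of translation in $L_1$. Hence $K_nU_0\to U_{\pi/2}$ in $L_1$.

The operator $K_n$ is positive, fixes constants and preserves means. For $w\in C^2[0,1]$, Jensen's inequality for the convex functions $\frac12\|w''\|_\infty s^2\pm w(s)$ gives
\[
|K_n[w(U_0)]-w(K_nU_0)|\le\tfrac12\|w''\|_\infty\{K_n(U_0^2)-(K_nU_0)^2\}.
\]
The mean of the right side tends to zero, since $U_0$ and $U_{\pi/2}$ have the same law. Thus $K_n[w(U_0)]\to w(U_{\pi/2})$ in $L_1$, and in $L_2$ by boundedness. As the $K_n$ are $L_2$ contractions, this extends to all $w\in L_2(0,1)$. Finally,
\[
R[w(U_{\pi/2})]=\lim K_nR[w(U_0)]=\lim K_n[(T_\eta w)(U_0)]=(T_\eta w)(U_{\pi/2}),
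\]
so $T_\delta=T_\eta$. \qed

\subsection{Proof of Proposition \ref{weights}}

Let $f$ be a positive continuous probability density on an open interval, with distribution function $F$, and let $b$ be positive and continuous there. For $v\in L_2(f)$, put $\En_b(v)=\int b\,(v')^2$ if $v$ is locally absolutely continuous, and $\En_b(v)=\infty$ otherwise. Let $\C$ be the set of $C^1$ functions whose derivative has compact support in the interval.

\begin{lemma}\label{dual}
Let $T$ be an orthogonal involution of $L_2(f)$ with $T1=\pm1$ and $\En_b(Tv)\le\En_b(v)$ for $v\in\C$. Then $\En_b(Tv)=\En_b(v)$ for all $v$. On the scale $s=F(t)$, $T$ preserves the weight $1/(fb)$.
\end{lemma}

\begin{proof}
The form $\En_b$ is lower semicontinuous on $L_2(f)$. The set $\C$ is a core for it: truncate the values of $v$, then hold it constant outside a large compact interval, then mollify. So the inequality extends to all $v$, and $T^2=I$ makes it an equality. Consequently $\sup_z\{2\langle v,z\rangle-\En_b(z)\}$ is unchanged when $v$ is replaced by $Tv$. The supremum may be taken over $z\in\C$. For centered $v$ and $W(F(t))=\int_t^\infty vf$, we then have $\langle v,z\rangle=\int W(F)z'\,dt$. Hence the supremum equals $\int W(F)^2/b\,dt=\int W^2/(fb)\,ds$.
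\end{proof}

Fix linearly independent $\eta,\delta$, and write $x=\eta\tr\X$, $y=\delta\tr\X$ and $b=b_{\eta,\delta}$. By (C1), the density $\varrho$ of $(x,y)$ is locally bounded away from zero on a convex open set $O$ and vanishes outside it. Let $v\in\C$, and write $R[v(x)]=\tilde v(x)$. We must show that $\En_b(\tilde v)\le\En_b(v)$.

Let $\nu(t)=E(y\mid x=t)$, which is continuous by (C2). By dominated convergence,
\[
\epsilon^{-1}\{v(x)-v(x+\epsilon y)+\epsilon(v'\nu)(x+\epsilon y)\}\to-v'(x)\{y-\nu(x)\}
\]
in $L_2$ as $\epsilon\downarrow0$. The limit has squared norm $\En_b(v)$. Since $R$ is orthogonal and commutes with $E_{\eta+\epsilon\delta}$, we obtain
\begin{equation}\label{upper}
\limsup_{\epsilon\downarrow0}\epsilon^{-1}\|(I-E_{\eta+\epsilon\delta})\tilde v(x)\|\le\En_b(v)^{1/2}.
\end{equation}

For $\phi\in C_c^\infty(O)$, the function $h_\epsilon=(\phi_y-\epsilon\phi_x)/\varrho$ lies in $L_2$ and is orthogonal to all square-integrable functions of $x+\epsilon y$. Also $\langle\tilde v(x),h_\epsilon\rangle=-\epsilon\iint\tilde v\phi_x$. So (\ref{upper}) gives
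\[
\Bigl|\iint\tilde v\phi_x\Bigr|\le\En_b(v)^{1/2}\|\phi_y/\varrho\| .
\]
By the Riesz theorem there is $k\in L_2(\varrho)$ with $\|k\|^2\le\En_b(v)$ and $\iint\tilde v\phi_x=\iint k\phi_y$ for all $\phi$. That is, $\partial_yk=\tilde v'(x)$ as distributions on $O$. Testing with product functions shows that $\tilde v'$ is locally square integrable. The vertical sections of $O$ are intervals, so $k-y\tilde v'(x)$ is a function of $x$. Therefore
\[
\En_b(\tilde v)=E\var(k\mid x)\le\|k\|^2\le\En_b(v).
\]
Lemma \ref{dual} now shows that $T$ preserves $m_{\eta,\delta}$.

For the second assertion, write $Rx=u_1(x)$ and $Ry=u_2(y)$. Their sum is a function of $x+y$, so it is orthogonal to $h_1$. This says that $u_1'(x)=u_2'(y)$ as distributions on $O$. Both partial derivatives of this distribution vanish, so it is a constant $c$. Since $R$ preserves means, $Rx=cx$ and $Ry=cy$. Thus $c=\pm1$, and $c$ is the same for all directions. \qed

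\subsection{Proof of Theorem \ref{strings}}

\emph{Step 1: Commutation.} The space $\mathcal D=H_0^1\cap L_2(m_0)$ is dense in $L_2(m_0)$, and $T$ maps it onto itself. So $T$ extends to an orthogonal operator on $L_2(m_0)$. It preserves the closed form $\int(W')^2$ on $\mathcal D$, and hence commutes with the associated self-adjoint operator $S\ge0$, which acts as $SW=-W''/m_0$.

For $m\in\W$, let $\rho=m/m_0$. The closed form $\int\rho W^2m_0$ has $C_c^\infty(0,1)$ as a core, and both $T$ and $T^{-1}$ preserve its values on this core. By Fatou's lemma neither operator increases the form anywhere, so both preserve it. Hence $T$ commutes with multiplication by $\rho$ and by bounded Borel functions of $\rho$.

Apply the Liouville transformation $x=\int_{1/2}^s\sqrt{m_0}$, $u=m_0^{1/4}W$. It maps $L_2(m_0)$ isometrically onto $L_2(J,dx)$, where $J=(-a,a)$ and $a\le\infty$. The operator $\Gamma$ becomes reflection about $0$. The operator $S$ becomes $-u''+Vu$, with $V$ continuous and even, and its domain contains $C_c^\infty(J)$. We note that
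\begin{equation}\label{singular}
\text{if }a<\infty,\text{ then }V\text{ is unbounded near each end of }J.
\end{equation}
Otherwise all solutions of $u''=Vu$ would be bounded on $J$. But the solution corresponding to $W=1$ has $\int u^2dx=\int m_0=\infty$.

\medskip\noindent\emph{Step 2: Neighborhoods.} For a nonempty open $A\subseteq J$, let $A_r=\{x\in J:\dist(x,A)<r\}$. We claim that, for $u\in L_2(J)$,
\begin{equation}\label{wave}
u=0\text{ on }A_r\quad\Longleftrightarrow\quad\cos(t\sqrt S)u=0\text{ on }A\text{ for all }|t|<r .
\end{equation}
Put $z(t)=\cos(t\sqrt S)u$.

For the forward implication we may assume $u\in C_c^\infty(J)$, by approximation after decreasing $r$ slightly. Let $\xi=(r-\dist(\cdot,A))^+$ and $k>0$. In the original variables $|\xi_s|\le\sqrt{m_0}$, so multiplication by $e^{k\xi}$ maps $\mathcal D$ into itself. In those variables define
\[
e(t)=\int e^{k\xi}(m_0z_t^2+z_s^2)\,ds .
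\]
Since $z_{tt}=-Sz$, we have $e'(t)=-2k\int e^{k\xi}\xi_sz_tz_s\,ds$, and so $|e'|\le ke$. Thus $e^{kr}\int_Am_0z_t^2\le e^{k|t|}e(0)$. The value $e(0)$ does not depend on $k$, because $u$ vanishes where $\xi>0$. Letting $k\to\infty$ gives $z_t=0$, and hence $z=0$, on $A$ for $|t|<r$.

For the converse, fix $r'<r$ and mollify $z$ in $t$ on a scale less than $r-r'$. The result $\bar z$ is smooth in $t$ with values in the domain of every power of $S$. So it is a $C^2$ solution of $\bar z_{xx}=\bar z_{tt}+V\bar z$, and it vanishes for $x\in A$, $|t|\le r'$. For $x_0\in A$, let
\[
\bar e(x)=\int_{|t|\le r'-|x-x_0|}(\bar z^2+\bar z_t^2+\bar z_x^2)\,dt .
\]
Differentiate in the direction away from $x_0$ and integrate by parts in $t$. The boundary terms are nonpositive, so the derivative is at most $(1+|V(x)|)\bar e(x)$. Since $\bar e(x_0)=0$, Gronwall's inequality gives $\bar z(0,\cdot)=0$ on $A_{r'}$. Removing the mollification and letting $r'\uparrow r$ proves (\ref{wave}).

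If $T$ commutes with multiplication by $1_A$, then the right side of (\ref{wave}) is invariant under $T$ and $T^{-1}$. Hence $T$ commutes with $1_{A_r}$ for all $r$, and so with all bounded Borel functions of $\dist(\cdot,A)$.

\medskip\noindent\emph{Step 3: The kernel of $T$ lies on lines.} Take a nonconstant ratio $\rho$, and let $A=\{\rho<c\}$ with $\inf\rho<c<\sup\rho$. For small $r$, the set $B=A_r$ misses an open interval. Each component of $B$ has length at least $r$, so its boundary is locally finite. Let $B'=J\setminus\overline B$. Then $T$ commutes with $1_B$ and $1_{B'}$. By Step 2, it commutes with all bounded Borel functions of
\[
d(x)=\dist(x,B)+\dist(x,B').
\]

There is a locally finite partition of $J$ into intervals $J_i$, on each of which $d$ is affine with slope $\pm1$. Identify $J_i$ with $d(J_i)$. The block $1_{J_i}T1_{J_j}$ then commutes with all bounded multiplications, so it is multiplication by a function bounded by $1$ on $d(J_i)\cap d(J_j)$. Collecting the blocks, we get, for compactly supported $u,v\in L_2(J)$,
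\begin{equation}\label{kernel}
\langle Tu,v\rangle=\sum_\gamma\int_{J_\gamma}c_\gamma(y)\,u(y)\,v(\gamma y)\,dy .
\end{equation}
Here $\gamma$ runs over countably many distinct isometries of $\R$, the interval $J_\gamma=J\cap\gamma^{-1}J$ is nonempty, and $|c_\gamma|\le1$. On each compact subset of $J\times J$ only finitely many terms are nonzero.

\medskip\noindent\emph{Step 4: The coefficients are constant.} The identity $\langle TSu,v\rangle=\langle Tu,Sv\rangle$ gives
\begin{equation}\label{test}
\sum_\gamma\int c_\gamma(y)\bigl[\Psi_{xx}-\Psi_{yy}-\{V(x)-V(y)\}\Psi\bigr]_{x=\gamma y}\,dy=0
\end{equation}
for $\Psi(x,y)=v(x)u(y)$ with $u,v\in C_c^\infty(J)$. By approximation it holds for all $\Psi\in C_c^\infty(J\times J)$.

Fix $\gamma$, with slope $\iota=\pm1$. Take $\chi\in C_c^\infty(J_\gamma)$ and $\zeta\in C_c^\infty(\R)$ with $\zeta'(0)=1$. For small $\epsilon$, put $\Psi=\epsilon\,\zeta((x-\gamma y)/\epsilon)\,\chi(y)$. Then
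\[
\Psi_{xx}-\Psi_{yy}=2\iota\,\zeta'\chi'-\epsilon\,\zeta\chi'' .
\]
This is bounded uniformly in $\epsilon$ and tends to zero off the line $x=\gamma y$. Any other line meets this one in at most one point. Letting $\epsilon\to0$ in (\ref{test}) therefore gives $\int c_\gamma\chi'=0$. So $c_\gamma$ is constant on all of $J_\gamma$.

Along the line $x=\gamma y$, the expression $\Psi_{xx}-\Psi_{yy}$ is the derivative in $y$ of $(\iota\Psi_x-\Psi_y)(\gamma y,y)$. These terms now integrate to zero in (\ref{test}), for every $\Psi$. Length measures on distinct lines are mutually singular, so $V(\gamma y)=V(y)$ on $J_\gamma$ whenever $c_\gamma\ne0$. In the same way, (\ref{kernel}) and Step 1 give $\rho(\gamma y)=\rho(y)$ on $J_\gamma$ for every ratio $\rho$.

\medskip\noindent\emph{Step 5: Only two lines occur.} Let $c_\gamma\neq0$. Suppose first that $a<\infty$. If $\gamma J\ne J$, then these two overlapping intervals have the same length, so an end of $J$ is the image under $\gamma$ of an interior point. Then $V$ is bounded near that end, contrary to (\ref{singular}). Hence $\gamma y=\pm y$.

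Suppose next that $a=\infty$ and $\gamma$ is neither $y\mapsto y$ nor $y\mapsto-y$. Since $V$ is even and $\W$ is closed under $\Gamma$, the function $V$ and all ratios are also invariant under $y\mapsto-\gamma(-y)$. Either $\gamma$ is a nonzero translation, or it is a reflection whose composition with this second map is one. So $V$ and all ratios are invariant under a nonzero translation.

On the $s$ scale this translation is an increasing diffeomorphism $\mu$ of $(0,1)$. It satisfies (\ref{periodic}) for $m_0$, and hence for every $m\in\W$. It acts on functions by
\begin{equation}\label{N}
NW=(\mu')^{-1/2}\,W\circ\mu .
\end{equation}
Since $V$ is invariant, $N$ preserves the solutions of $W''=0$. Thus $(\mu')^{-1/2}$ and $\mu(\mu')^{-1/2}$ are affine, and $\mu$ is a M\"obius map fixing $0$ and $1$. It is therefore a nonzero shift of $\logit s$. Replacing $\mu$ by its inverse if necessary, we find that $\W$ is periodic, a contradiction.

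We conclude that $T=c_1I+c_2\Gamma$. Orthogonality forces $c_1\pm c_2\in\{-1,1\}$, which leaves the four stated operators. \qed

\subsection{Proof of Proposition \ref{pde}}

The distributional Hessian of $G(\eta,t)=E(\eta\tr\X-t)^+$ is $\mathbf H(\eta,t)$. By (C2), $G$ is $C^2$ for $\eta\ne0$ and $t\in I_\eta$. The equation $G_t(\eta,q_\eta(s))=s-1$ and the implicit function theorem show that $q_\eta(s)$ is $C^1$ in $(\eta,s)$. Let
\[
Q(\eta,s)=\int_s^1q_\eta=(1-s)q_\eta(s)+G(\eta,q_\eta(s)).
\]
Then $Q>0$, $Q_s=-q_\eta$ and $\nabla_\eta Q=\nabla_\eta G$. So $Q$ is $C^2$, and at $t=q_\eta(s)$,
\[
Q_{ss}=-1/f_\eta(t),\qquad\nabla_\eta^2Q=G_{\eta\eta}-G_{\eta t}G_{t\eta}/G_{tt}=f_\eta(t)\var(\X\mid\eta\tr\X=t).
\]

Fix linearly independent $\eta,\delta$, and let $\eta_\theta=\eta\cos\theta+\delta\sin\theta$. Write $Q(\theta,s)$ for $Q(\eta_\theta,s)$, and $m_\theta$ for the weight of the pair $(\eta_\theta,\eta_{\theta+\pi/2})$. Since $Q$ is positively homogeneous of degree one in $\eta$, we obtain
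\begin{equation}\label{elliptic}
Q_{\theta\theta}+Q+Q_{ss}/m_\theta=0 .
\end{equation}

\emph{The family is not periodic.} Suppose it is, and define $N$ by (\ref{N}). For a M\"obius map, $(NW)''=(\mu')^{3/2}W''\circ\mu$. So each $N^kQ$, $k\in\mathbb Z$, is a positive solution of (\ref{elliptic}).

Put $\ell=\logit s$ and $\bar Q(\theta,\ell)=Q(\theta,s)/\sqrt{s(1-s)}$. Since $\mu'=\mu(1-\mu)/\{s(1-s)\}$, the operator $N$ acts on $\bar Q$ as the shift $\ell\mapsto\ell+h$. H\"older's inequality and (C1) give $Q\le C\min(s,1-s)^{3/4}$, so $\bar Q\le C'e^{-|\ell|/4}$. Consider
\[
r_n=\frac{Q}{\sum_{|k|\le n}N^kQ}=\frac{\bar Q(\theta,\ell)}{\sum_{|k|\le n}\bar Q(\theta,\ell+kh)} .
\]
As a ratio of positive solutions, $r_n$ satisfies an elliptic equation with continuous coefficients and no zeroth-order term. By the weak maximum principle, its maximum over the compact cylinder $|\ell|\le nh$ is attained at $\ell=\pm nh$. There the denominator is at least $\min_\theta\bar Q(\theta,0)>0$, so the maximum is $O(e^{-nh/4})$. But $r_n(\theta,0)$ is bounded away from zero as $n\to\infty$, a contradiction.

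\emph{Proportional weights imply ellipticity.} Suppose $m_\theta=m/c(\theta)$, where $c$ is necessarily positive and continuous. The periodic Sturm--Liouville problem $\phi''+\phi=\nu c\phi$ on $[0,2\pi]$ has eigenvalues $\nu_0>\nu_1\ge\cdots$ and eigenfunctions $\phi_k$ that form an orthonormal basis of $L_2(c\,d\theta)$, with $\phi_0>0$. Integrating the equation shows that $\nu_0>0$.

Let $Q_k(s)=\int\phi_kQc\,d\theta$, which lies in $H_0^1$. By (\ref{elliptic}), $-Q_k''=\nu_kmQ_k$. Since $Q_0>0$, for $W\in C_c^1(0,1)$ we have
\[
\int(W')^2-\nu_0\int mW^2=\int Q_0^2\{(W/Q_0)'\}^2\ge0 .
\]
This inequality extends to $H_0^1$, which therefore embeds continuously in $L_2(m)$. We may thus test the equation for $Q_k$ against $Q_k$, obtaining $\int(Q_k')^2=\nu_k\int mQ_k^2$. For $k\ge1$ we have $\nu_k<\nu_0$, so $Q_k=0$.

Hence $Q(\theta,s)=\phi_0(\theta)Q_0(s)$, and $\eta\tr\X$ and $\delta\tr\X$ have the same law up to scale. As this holds for all pairs, the characteristic function of $\X$ depends only on $\eta\tr\var(\X)\eta$. So $\X$ is elliptical. \qed

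\subsection{Proof of Proposition \ref{second}}

Write $(x,y)=(X_1,X_2)$. Rotations of the plane act orthogonally on the square-integrable functions of $(x,y)$. Their skew-adjoint generator is $A=y\partial_x-x\partial_y$. By Proposition \ref{common}, $R$ commutes with these rotations on functions of a single index, and hence on the whole of this space. So $R$ commutes with $A$.

For $z\in\C$, rotation invariance gives $E\{y^{2k+2}z'(x)\}=(2k+1)E\{xy^{2k}z(x)\}$ for $k=0,1$. It follows that
\[
E(y^2\mid x)=f_1/f_0,\qquad E(y^4\mid x)=3f_2/f_0 .
\]
In particular $\int f_1=1$ and $\int f_2<\infty$.

If $v(x)$ is in the domain of $A$, then $Av=yv'$ and $\|Av\|^2=\int f_1(v')^2$. So $v'\mapsto(Tv)'$ is an isometric involution of a subspace of $L_2(f_1)$ that contains all bounded continuous functions. It extends to an orthogonal involution $T_1$, and $T_11=\epsilon_0$ by Proposition \ref{weights}.

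Now let $v(x)$ be in the domain of $A^2$. Then $v''$ is locally square integrable and $A^2v=y^2v''-xv'$. Put $k=E(A^2v\mid x)=(f_1v')'/f_0$. The identity $\langle A^2v,z\rangle=-\int f_1v'z'$ for $z\in\C$ shows that
\[
f_1(t)v'(t)=-\int_t^\infty kf_0=\int_{-\infty}^tkf_0 .
\]
For $t>0$ we have $f_1(t)\ge tP(x>t)$, so the Cauchy--Schwarz inequality gives $tf_1(v')^2\le\int_t^\infty k^2f_0$. A similar bound holds for $t<0$. Thus $tf_1(v')^2\to0$ at both ends of the support.

Expand the squares in $\|A^2v\|^2$ and $\|k\|^2$, and integrate the cross term $-2tf_1v'v''$ by parts over compact intervals exhausting the support. Using $(tf_1)'=f_1-t^2f_0$, we get
\begin{align*}
\|A^2v\|^2&=3\int f_2(v'')^2+\|Av\|^2,\\
\|E(A^2v\mid x)\|^2&=\int\frac{f_1^2}{f_0}(v'')^2+\|Av\|^2 .
\end{align*}
All three norms are unchanged when $v$ is replaced by $Tv$. If $v'\in\C$, then $v(x)$ is in the domain of $A^2$ by (C1). Hence $\En_b(T_1v')=\En_b(v')$ for $b=f_2$ and for $b=f_1^2/f_0$. By Lemma \ref{dual} with $f=f_1$, the operator $T_1$ preserves $m_0$ and $m_1$.

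We now check the hypotheses of Theorem \ref{strings}. Both weights are invariant under $\Gamma$, and $m_0$ is $C^2$ by (C3). Also $\int m_0\,ds=\int dt/f_2=\infty$. For unbounded support this follows from $\int f_2<\infty$. For bounded support it holds because $f_2$ is Lipschitz and vanishes at the ends.

Next, $W=f_2$, as a function of $s$, satisfies $W''=-m_0W$ and $\int W^2m_0=\int f_2\,dt<\infty$. If $m_0$ satisfied (\ref{periodic}), the functions $N^kW$ would solve the same equation and have the same norm in $L_2(m_0)$. Their norms over any fixed compact interval would tend to zero as $k\to\infty$. This is impossible, since the two norms are equivalent on the finite-dimensional space of square-integrable solutions. So the family is not periodic.

It remains to show that $\X$ is of Pearson type if $m_1/m_0=f_0f_2/f_1^2$ is a constant $c$. In that case $(f_2/f_1)'=(c-1)t$, so $\tau=f_2/(cf_1)$ has the form $\alpha+\beta t^2$. From $f_1'/f_1=-t/\tau$, we find that $f_0$ is proportional to $e^{-t^2/(2\alpha)}$ if $\beta=0$, and to $\tau^{-1-1/(2\beta)}$ otherwise. Since $f_1$ vanishes at the ends of the support, that support is $\{\tau>0\}$.

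A spherical law is determined by one marginal. So $\X$ is normal if $\beta=0$, and Student if $\beta>0$. If $\beta<0$, write $f_0\propto(r^2-t^2)^{j}$ with $j$ real. Since $|\X|<r$ almost surely, $r^2/(2j+3)=EX_1^2<r^2/p$. Thus $\kappa=j-(p-1)/2>-1$, and $f_0$ is the marginal of the Pearson type II density proportional to $(r^2-|\mathbf x|^2)^\kappa$. \qed

\subsection{Proof of Theorem \ref{main}}

The listed spaces are invariant under every $E_\eta$. Indeed, $E_\eta$ preserves parity when $\X$ is symmetric, it preserves $L_{\rm lin}$ when $\X$ is elliptical, and it is self-adjoint. Proposition \ref{commute} gives sufficiency.

Conversely, let $\Hc$ be unbiased. Suppose first that $\X$ is not elliptical. Let $m_0=m_{\eta_0,\delta_0}+\Gamma m_{\eta_0,\delta_0}$, and let $\W$ consist of $m_0$ and all the $m_{\eta,\delta}$. This family is closed under $\Gamma$, because $\Gamma m_{\eta,\delta}=m_{-\eta,\delta}$. By (C3), $m_0$ is $C^2$ and $\int m_0=2\int dt/b_{\eta_0,\delta_0}=\infty$. Propositions \ref{weights} and \ref{pde} supply the other hypotheses of Theorem \ref{strings}. So, on centered functions, either $Tw=\pm w$ or $(Tw)(s)=\pm w(1-s)$, with a sign that does not depend on $w$.

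In the first case $R=\pm I$ on centered functions of a single index, and hence on $L_2^0$. So $\M^0$ is $L_2^0$ or $\{0\}$. In the second case, $Tq_\eta=\epsilon_0q_\eta$ gives $q_\eta(1-s)=\pm q_\eta(s)$. The sign is negative because $q_\eta$ is increasing. Thus every $\eta\tr\X$ is symmetric, and so is $\X$. Replacing $\X$ by $-\X$ now replaces $U_\eta$ by $1-U_\eta$. Hence $(R\psi)(\X)=\pm\psi(-\X)$ on $L_2^0$, and $\M^0$ is $L_{\rm even}$ or $L_{\rm odd}$. This proves cases 1 and 2.

Suppose now that $\X$ is elliptical. By Proposition \ref{second} and Theorem \ref{strings}, $T_1$ acts as a sign on the odd functions in $L_2(f_1)$, and as a sign on the centered even ones. If $v'$ is bounded and continuous, then $\int v'f_1=\int tvf_0$. So $v'$ is centered and even when $v$ is odd and orthogonal to $t$, and $v'$ is odd when $v$ is even. Such $v$ are dense in the respective subspaces of $L_2(f_0)$, and $T$ preserves means. Hence $T$ acts as a sign on each of three subspaces: the multiples of $t$, the odd functions orthogonal to $t$, and the centered even functions.

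The corresponding functions of single indices lie in $L_{\rm lin}$, $L_{\rm odd}\ominus L_{\rm lin}$ and $L_{\rm even}$, respectively. Together they span a dense subspace of $L_2^0$, so each group spans a dense subspace of its own space. Thus $R$ acts as a sign on each of the three spaces, which proves case 3. \qed

\subsection{Proofs of Theorem \ref{pearson} and Corollary \ref{finite}}

Write $\M_K$ for the closed span in the theorem. If $\Hc$ is unbiased, let $K=\{v:Tv=v\}$. Then $\M=\M_K$, because $\Pi=(I+R)/2$ and the functions of single indices span a dense subspace. By the proof of Proposition \ref{weights}, $T$ preserves $\En_{f_1}$, so it commutes with $L$. Comparing the directions $\eta$ and $-\eta$ shows that it commutes with the reflection. So $K$ has the stated form.

For the converse, define
\[
(C_\theta v)(t)=E\{v(X_1\cos\theta+X_2\sin\theta)\mid X_1=t\}.
\]
This operator is self-adjoint and commutes with the reflection. For unit vectors $\eta,\delta$ at angle $\theta$, we have $E_\delta[v(\eta\tr\X)]=(C_\theta v)(\delta\tr\X)$. It suffices to show that $K$ is invariant under every $C_\theta$. Then $\M_K$ is invariant under every $E_\delta$, and is unbiased by Proposition \ref{commute}. Moreover $\M_K\perp\M_{K^\perp}$, so $\M_K$ determines $K$.

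For a law of Pearson type, the conditional law of $(X_2,\ldots,X_p)$ given $X_1=t$ is that of $\sqrt{\tau(t)}$ times a fixed symmetric vector. Consequently,
\begin{equation}\label{poly}
E_\eta\mathcal P_k\subseteq\mathcal P_k\quad\text{whenever }\mathcal P_k\subseteq L_2 .
\end{equation}

Suppose $\beta\le0$. The orthogonal polynomials $\pi_k$ of $f_0$ form a basis of eigenfunctions of $L$, with distinct eigenvalues $k-\beta k(k-1)$. So $K$ is the closed span of some of them. By (\ref{poly}) and self-adjointness, each $\pi_k$ is an eigenfunction of $C_\theta$, which proves invariance. The spans of the functions $\pi_k(\eta\tr\X)$ for different $k$ are orthogonal, and those of degrees at most $k$ add up to $\mathcal P_k$. This gives the last assertion of the theorem.

Suppose $\beta>0$. The density of $\mathbf z=(X_1,X_2)\tr$ is $\varrho\propto(\alpha+\beta|\mathbf z|^2)^{-3/2-1/(2\beta)}$. Direct calculation shows that, for every unit vector $e$,
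\[
-\varrho^{-1}\operatorname{div}\{\varrho\,(\alpha\mathbf I_2+\beta\mathbf z\mathbf z\tr)\nabla[v(e\tr\mathbf z)]\}=(Lv)(e\tr\mathbf z).
\]
Let $u,v\in C_c^\infty(\R)$ and $\sin\theta\neq0$. The supports of $u(z_1)$ and $v(z_1\cos\theta+z_2\sin\theta)$ have compact intersection. Integration by parts therefore gives $\langle C_\theta Lv,u\rangle=\langle C_\theta v,Lu\rangle$.

The solution $\int_0^tdu/f_1(u)$ of $Lv=0$ is not square integrable at either end. By Weyl's limit point criterion, $L$ is essentially self-adjoint on $C_c^\infty(\R)$. Hence $C_\theta$ commutes with $L$; for $\sin\theta=0$ this is trivial. On the even functions, and on the odd functions, $L$ is a Sturm--Liouville operator on a half-line with a regular endpoint and a separated boundary condition. Such an operator has simple spectrum [see Weidmann (1987) for this fact and for Weyl's criterion]. So on each parity both $C_\theta$ and the projection on $K$ are functions of $L$, and they commute.

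In every case, $L$ has infinitely many mutually orthogonal nonzero spectral subspaces among the odd functions. Their sums give a continuum of choices for $K$. This proves Theorem \ref{pearson}.

In Theorem \ref{main}, the only listed space of finite dimension is $L_{\rm lin}$, and it occurs only for elliptical $\X$. Laws of Pearson type are elliptical. These two facts and (\ref{poly}) prove Corollary \ref{finite}. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Belishev, M. I. (2007). Recent progress in the boundary control method. \emph{Inverse Problems} \textbf{23} R1--R67.
\item Cho, Y. and Ghosh, D. (2020). Bridging linearity-based and kernel-based sufficient dimension reduction. arXiv:2010.15009.
\item Cook, R. D. (1998). \emph{Regression Graphics}. Wiley, New York.
\item Davison, M. E. and Gr\"unbaum, F. A. (1981). Tomographic reconstruction with arbitrary directions. \emph{Comm. Pure Appl. Math.} \textbf{34} 77--119.
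\item Eaton, M. L. (1986). A characterization of spherical distributions. \emph{J. Multivariate Anal.} \textbf{20} 272--276.
\item Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.} \textbf{21} 867--889.
\item Hardin, C. D. (1982). On the linearity of regression. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{61} 293--302.
\item Kato, T. (1950). On the adiabatic theorem of quantum mechanics. \emph{J. Phys. Soc. Japan} \textbf{5} 435--439.
\item Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.} \textbf{25} 1998--2017.
\item Lee, K.-Y., Li, B. and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. \emph{Ann. Statist.} \textbf{41} 221--249.
\item Li, B., Artemiou, A. and Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. \emph{Ann. Statist.} \textbf{39} 3182--3210.
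\item Li, B. and Dong, Y. (2009). Dimension reduction for nonelliptically distributed predictors. \emph{Ann. Statist.} \textbf{37} 1272--1298.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction (with discussion). \emph{J. Amer. Statist. Assoc.} \textbf{86} 316--342.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} \textbf{17} 1009--1052.
\item Logan, B. F. and Shepp, L. A. (1975). Optimal reconstruction of a function from its projections. \emph{Duke Math. J.} \textbf{42} 645--659.
\item Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. \emph{J. Amer. Statist. Assoc.} \textbf{107} 168--179.
\item Shin, J., Shin, S. J. and Artemiou, A. (2024). The R package psvmSDR: A unified algorithm for sufficient dimension reduction via principal machines. arXiv:2409.01547.
\item Weidmann, J. (1987). \emph{Spectral Theory of Ordinary Differential Operators}. Lecture Notes in Math. \textbf{1258}. Springer, Berlin.
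\item Wu, H.-M. (2008). Kernel sliced inverse regression with applications to classification. \emph{J. Comput. Graph. Statist.} \textbf{17} 590--610.
\end{list}

\end{document}
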